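# One Multiplier for Adaptive Beam Selection: A Short Proof of a Corrected REMARKABLE Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter serving a mobile robot must follow a drifting channel while limiting interference to its neighbors. For this task, Alemdar et al. (MobiHoc 2025) propose REMARKABLE, a bandit-over-bandit algorithm with a Lagrange multiplier in each of its two loops. Their main theorem bounds dynamic regret and constraint violation by $\tilde O(B^{1/4}T^{3/4})$, where $T$ is the horizon and $B$ is an unknown variation budget.

This paper gives a short proof of both bounds after one correction: the inner loop uses the outer multiplier instead of keeping its own. The assumptions are a finite codebook, bounded RKHS norms, Gaussian noise, $B\ge1$, and Slater's condition with a known margin. With the original EXP3 weights, the bounds hold for the expectation over the algorithm's draws, with high probability over the noise. With Exp3.P weights, they hold for the realized quantities with high probability.

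A correction is needed. If each epoch starts a new run of the original inner algorithm, then for any fixed cap on the multiplier, a two-beam instance with $B=O(\sqrt T)$ forces violation $\Omega(T)$.

**Keywords:** kernelized bandits, beam selection, dynamic regret, long-term constraints

## 1 Introduction

Reconfigurable intelligent surfaces let an access point reach a robot around obstacles by choosing a reflected beam from a codebook. The best beam changes as the robot moves, and a strong beam may disturb other robots. REMARKABLE [1] treats this choice as a constrained kernelized bandit. Its inner loop is the restarted primal-dual GP-UCB of Deng et al. [2], with multiplier $\phi$. Its outer loop uses EXP3 to choose the restart interval, and scores each choice with a second multiplier $Y$. Theorem 1 of [1] asserts $\tilde O(B^{1/4}T^{3/4})$ dynamic regret and violation without knowledge of $B$.

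### 1.1 Challenges in the Analysis

• **Problem 1 (two prices).** The inner loop optimizes at price $\phi$ but is scored at price $Y$. Two dual recursions must be analyzed and reconciled.

• **Problem 2 (a moving optimal multiplier).** Violation is usually extracted from a Lagrangian bound through the optimal dual solution. Here that solution changes with time.

• **Problem 3 (cancellation).** EXP3 controls only a sum over the whole horizon. Negative regret early on can conceal a long period of violation later.

### 1.2 Proposed Approach

We set $\phi=Y$ and track one quantity, the *Lagrangian gap*. This is the amount by which the chosen beam falls short of the best beam of the current slot at the current price. Bounding the total gap is an unconstrained bandit problem, which removes Problem 1. When $Y$ is near its cap, the gap directly bounds the violation, which removes Problem 2. The gap is never negative, which removes Problem 3.

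### 1.3 Summary of Contributions

1. For the one-multiplier algorithm, we prove both rates of [1] for every unknown $B\ge1$, under the assumptions that [1] inherits from [2] (Theorem 1). The proof has three short lemmas and uses no result of [1] or [2]. It needs no inner dual analysis, optimal multiplier, or strong duality.
2. We show that the violation claim is false for the original algorithm, with a fixed cap on $Y$ and a new inner run in each epoch (Proposition 1). Theorem 1 is therefore a corrected theorem and does not cover the algorithm exactly as printed.
3. We show that the regret claim holds for the original algorithm if the inner step size is tuned to the epoch length and the inner cap is at least the outer cap (Proposition 2).

## 2 Related Work

• **Constrained Non-stationary Learning.** Deng et al. [2] state the $B^{1/4}T^{3/4}$ rate for known $B$. They analyze the inner dual recursion and then pass to violation through the optimal multipliers. Wei et al. [3, Appendix I] place a second primal-dual loop around a primal-dual learner, and [1] adapts their bandit-over-bandit design. The proof in [1] is deferred to a technical report that was not available to us, so our comparison of proofs is with [2, 3]. Si Salem [4] treats finitely many arms with one policy that is strictly feasible in all rounds. Without knowing the budget, that work obtains smaller violation and different regret rates.

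• **Restarts and Bandit over Bandit.** Choosing a window with EXP3 is due to Cheung et al. [5]. Restarted UCB is analyzed in [6, 7]. Lemmas 2 and 3 follow these works. They use the variance sum of [8], the EXP3 potential of [9], and a projection estimate familiar from misspecified linear models [10]. We claim no novelty for these ingredients.

• **Lagrangian Reductions.** Playing an unconstrained learner against a single dual learner is an established design [11]. Using Slater's condition when the multiplier is large is the classical drift argument [12]. Bernasconi et al. [13] show that no-regret primal and dual learners can still incur linear violation, and they remedy this with learners that have low regret on every interval. Proposition 1 exhibits that phenomenon in REMARKABLE. Our remedy keeps plain EXP3, because a bound on a sum of nonnegative gaps holds on every subset of epochs.

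## 3 Motivation for a Single Multiplier

This section is informal. Section 7.1 gives the proof.

• **Setup.** In a *busy* epoch, one beam gives both signal and interference, and the other gives neither. In a *quiet* epoch, the beams are identical and safe. The two types alternate for most of the horizon, and a final stretch is entirely busy.

• **Observation.** During the alternation, quiet epochs offset the interference, so $Y$ stays near zero. The most aggressive restart intervals build up a large lead in EXP3. In the final stretch $Y$ rises, but the inner loop never sees it, and EXP3 is slow to give up the lead. Passing $Y$ to the inner loop lets the price affect the beam immediately.

## 4 Model

### 4.1 System Model

The codebook $\mathcal C$ is finite. The signal and interference functions $f_t,z_t:\mathcal C\to\mathbb R$ are unknown and fixed in advance. In slot $t\le T$, the learner selects $\omega_t$ and observes
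$$r_t=f_t(\omega_t)+n_t,\qquad g_t=z_t(\omega_t)+\tilde n_t .$$
Each noise variable is $N(0,\sigma^2)$, and the pairs $(n_t,\tilde n_t)$ are independent across slots. The interference threshold is $\rho$. For a distribution $\pi$ on $\mathcal C$, write $f_t(\pi)$ and $z_t(\pi)$ for the means.

**(A1) Boundedness.** The functions $f_t,z_t$ lie in the reproducing kernel Hilbert spaces (RKHS) of kernels $\kappa,\tilde\kappa$ whose diagonal values are at most 1. A known $G$ bounds $\|f_t\|$, $\|z_t\|$ and $|\rho|$.

**(A2) Variation.** Both $\sum_{t<T}\|f_{t+1}-f_t\|$ and $\sum_{t<T}\|z_{t+1}-z_t\|$ are at most an unknown $B$.

**(A3) Slater's condition.** For a known $\tau>0$, each slot has a distribution $\pi_t^\circ$ with $z_t(\pi_t^\circ)\le\rho-\tau$.

Condition (A3) is not restated in [1]. It is Assumption 2 of [2], where $\tau$ sets the clipping level of the base algorithm.

### 4.2 Problem Formulation

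Let $\pi_t^*$ maximize $f_t(\pi)$ subject to $z_t(\pi)\le\rho$. Define
$$\mathrm{DynR}=\sum_{t=1}^T\big(f_t(\pi_t^*)-f_t(\omega_t)\big),\qquad V=\sum_{t=1}^T\big(z_t(\omega_t)-\rho\big).$$
The metrics of [1] are expectations of these sums.

As in [1], the horizon consists of $K=\sqrt T$ epochs $E_1,\dots,E_K$ of length $I=\sqrt T$. If $T$ is not a square, the leftover slots add $O(\sqrt T)$ to either sum. Constants in $O(\cdot)$ depend only on $G$, $\sigma$ and the cap $Y_{\max}$ below, unless stated otherwise.

## 5 Adaptive Beam Selection with One Multiplier

### 5.1 Gaussian Process Estimates

Let $\mu_t,s_t$ be the Gaussian process posterior mean and standard deviation for the signal. They use kernel $\kappa$, noise variance $\sigma^2$, and the samples taken since the last restart and before slot $t$. Define $\tilde\mu_t,\tilde s_t$ likewise for the interference.

The information gain $\gamma$ is the maximum of $\frac12\ln\det(\mathrm{Id}+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of at most $I$ beams, with repetitions, under either kernel. For $\delta\in(0,1)$, set
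$$\ell=\ln(8T^2/\delta),\qquad \beta=G+\sqrt{2\gamma+2\ell},\qquad \hat f_t=\mu_t+\beta s_t,\qquad \hat z_t=\tilde\mu_t-\beta\tilde s_t .$$
This is the usual GP-UCB width, calibrated for a union bound over restarts.

### 5.2 Addressing Non-Stationary Conditions

**Algorithm 1.** Fix $Y_{\max}\ge4G/\tau$, and set
$$J=\lfloor\log_2I\rfloor,\qquad \zeta=\min\Big\{1,\sqrt{\tfrac{J\ln J}{(e-1)K}}\Big\},\qquad \alpha=Y_{\max}T^{-3/4}.$$
Start with $Y_1=0$ and $w_1(j)=1$ for $1\le j\le J$. In epoch $k$:

1. Let $q_k=w_k/\sum_jw_k(j)$, and draw $j_k$ from $p_k=(1-\zeta)q_k+\zeta/J$.
2. Restart the posteriors at the start of the epoch and every $2^{j_k}$ slots. Breaking ties by a fixed order, play
$$\omega_t\in\arg\max_\omega\ \hat f_t(\omega)-Y_k\hat z_t(\omega).$$
3. With $R_k=\sum_{t\in E_k}r_t$ and $Z_k=\sum_{t\in E_k}g_t$, set
$$X_k=\frac{R_k-Y_kZ_k}{(1+Y_{\max})GI},\qquad \hat X_k(j)=\frac{X_k\mathbf 1\{j=j_k\}}{p_k(j)},\qquad w_{k+1}(j)=w_k(j)e^{\zeta\hat X_k(j)/J}.$$
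4. Let $Y_{k+1}$ be the projection of $Y_k+\alpha(Z_k-\rho I)$ onto $[0,Y_{\max}]$.

Steps 1, 3 and 4, including their learning rates, are those of [1]. The correction is the use of $Y_k$ in Step 2.

### 5.3 Performance Guarantee

Put $\Gamma=\gamma+\ell$ and
$$\Psi=\Gamma\,T^{3/4}+\Gamma^{3/4}B^{1/4}T^{3/4}.$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) For Algorithm 1, with probability at least $1-\delta$ over the noise, both $\mathbb E[\mathrm{DynR}\mid\text{noise}]$ and $\mathbb E[V\mid\text{noise}]$ are at most $O(\Psi)$. So are the unconditional expectations.*

*(b) Suppose instead that $j_k$ is drawn by Exp3.P with confidence parameter $e^{-\ell}$ and gains $(X_k+2)/4$ clipped to $[0,1]$. Then with probability at least $1-\delta$, both $\mathrm{DynR}$ and $V$ are at most $O(\Psi)$.*

For $B\ge1$ we have $\Psi=\tilde O(B^{1/4}T^{3/4})$. As in [1], this notation absorbs the information gain, which here satisfies $\gamma\le\frac12|\mathcal C|\ln(1+I/\sigma^2)$.

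## 6 Proof of Theorem 1

We quote two standard results. The second is used only for part (b).

**Fact 1** ([14, Theorem 1]). *Let $u_s\in\mathbb R^d$ be predictable, and let $\xi_s$ be adapted and conditionally 1-sub-Gaussian. Put $A_n=\mathrm{Id}+\sum_{s\le n}u_su_s^\top$. With probability at least $1-e^{-\ell}$, for all $n$,*
$$\Big\|\sum_{s\le n}\xi_su_s\Big\|^2_{A_n^{-1}}\le\ln\det A_n+2\ell .$$

**Fact 2** ([15, Section 3.2]). *Consider $J$ arms and $K$ rounds, with gains in $[0,1]$ that may depend on earlier draws. Exp3.P with confidence parameter $\delta'$ has regret at most $5.15\sqrt{KJ\ln(J/\delta')}$ against the best arm, with probability at least $1-\delta'$.*

We may assume that $J\ge2$, $\zeta\le\frac12$ and $T^{1/4}\ge\max\{6G,\sigma\sqrt{2\ell}/G\}$. Otherwise $T^{1/4}=O(\sqrt\ell)$, and the trivial bound $2GT$ is already $O(\Psi)$.

Let $\mathcal N$ be the event that, in every epoch, both noise sums have absolute value at most $\nu=\sigma\sqrt{2I\ell}$. The Gaussian tail bound gives $\mathbb P(\mathcal N^c)\le4Ke^{-\ell}$. Note that $\nu\le GI$ and $K\nu=O(\sqrt\ell\,T^{3/4})$.

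For $t\in E_k$, let $L_t=f_t-Y_kz_t$. The gap and the violation of epoch $k$ are
$$\Delta_k=\sum_{t\in E_k}\Big(\max_\omega L_t(\omega)-L_t(\omega_t)\Big)\ge0,\qquad v_k=\sum_{t\in E_k}\big(z_t(\omega_t)-\rho\big).$$

### 6.1 The Gap Controls Both Metrics

**Lemma 1.** *On $\mathcal N$, both $\mathrm{DynR}$ and $V$ are at most $O\big(\sum_k\Delta_k+\sqrt\ell\,T^{3/4}\big)$.*

*Proof.* Put $\hat v_k=Z_k-\rho I$. Then $|\hat v_k-v_k|\le\nu$ and $|\hat v_k|\le3GI$, so $\alpha|\hat v_k|\le Y_{\max}/2$.

*Regret.* Since $\max L_t\ge L_t(\pi_t^*)\ge f_t(\pi_t^*)-Y_k\rho$, we have $\mathrm{DynR}\le\sum_k\Delta_k-\sum_kY_kv_k$. Summing $Y_{k+1}^2\le Y_k^2+2\alpha Y_k\hat v_k+\alpha^2\hat v_k^2$ gives
$$-\sum_kY_kv_k\le\frac\alpha2K(3GI)^2+Y_{\max}K\nu=O(\sqrt\ell\,T^{3/4}).\tag{1}$$

*Violation.* We claim that in every epoch
$$v_k\le\frac{Y_{k+1}-Y_k}{\alpha}+\nu+\frac{2\Delta_k}{Y_{\max}}.\tag{2}$$
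If $Y_k+\alpha\hat v_k\le Y_{\max}$, then $Y_{k+1}\ge Y_k+\alpha\hat v_k$, and (2) follows because $\Delta_k\ge0$.

Otherwise $Y_{k+1}\ge Y_k\ge Y_{\max}/2\ge2G/\tau$. In this case
$$\max L_t-L_t(\omega_t)\ge L_t(\pi_t^\circ)-L_t(\omega_t)\ge-2G+\tau Y_k+Y_k\big(z_t(\omega_t)-\rho\big).$$
Hence $\Delta_k\ge Y_kv_k$, so $v_k\le2\Delta_k/Y_{\max}$ and (2) holds again.

Summing (2) gives $V\le T^{3/4}+K\nu+2\sum_k\Delta_k/Y_{\max}$. ∎

### 6.2 The Gap of a Fixed Restart Interval

Let $\Delta_k(j)$ and $X_k(j)$ be the gap and score that epoch $k$ would have with restart interval $2^j$, using the actual $Y_k$ and the same noise. Thus $\Delta_k=\Delta_k(j_k)$ and $X_k=X_k(j_k)$.

**Lemma 2.** *Fix $j$ and let $W=2^j$. On an event $\mathcal G$ of probability at least $1-2Te^{-\ell}$,*
$$\sum_k\Delta_k(j)=O\big(\Gamma T/\sqrt W+BW^{3/2}\big).$$

*Proof.* All beams and posteriors here belong to the runs with interval $W$. Each beam is determined by earlier noise and the outer loop's random seeds, so it is predictable. The restarts cut the horizon into at most $2T/W\le T$ blocks.

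Fix a block. Let $b$ be the sum of the variations of $f$ and $z$ inside it, and put $\varepsilon=\sqrt W\,b/\sigma$. Since $\mathcal C$ is finite, there are finite-dimensional features with $\kappa(\omega,\omega')=\varphi(\omega)^\top\varphi(\omega')$ and $f_t(\omega)=\varphi(\omega)^\top\theta_t$, where $\|\theta_t\|\le G$.

At slot $t$, let $\Phi$ have rows $\varphi(\omega_s)^\top/\sigma$ for the earlier slots $s$ of the block, and let $A=\mathrm{Id}+\Phi^\top\Phi$. Let $r$, $n$ and $d$ be the corresponding vectors of rewards, noises and drifts $d_s=f_s(\omega_s)-f_t(\omega_s)$. The posterior is
$$\mu_t(\omega)=\varphi(\omega)^\top A^{-1}\Phi^\top r/\sigma,\qquad s_t(\omega)=\|\varphi(\omega)\|_{A^{-1}}\le1.$$
Substituting $r=\sigma\Phi\theta_t+n+d$ gives
$$\mu_t(\omega)-f_t(\omega)=\varphi(\omega)^\top A^{-1}\big(-\theta_t+\Phi^\top n/\sigma+\Phi^\top d/\sigma\big).$$
We bound the three vectors in the $A^{-1}$-norm. The first has norm at most $G$. By Fact 1, the second has norm at most $\sqrt{2\gamma+2\ell}$ throughout the block, except with probability $e^{-\ell}$. The third has norm at most $\|d\|_2/\sigma\le\varepsilon$, because $\Phi A^{-1}\Phi^\top\preceq\mathrm{Id}$ and $|d_s|\le b$.

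Cauchy–Schwarz now gives $|\mu_t-f_t|\le\beta s_t+\varepsilon$, and the same argument applies to $z_t$. Let $\mathcal G$ be the event that these bounds hold in all blocks. On $\mathcal G$,
$$-\varepsilon\le\hat f_t-f_t\le2\beta s_t+\varepsilon,\qquad-\varepsilon\le z_t-\hat z_t\le2\beta\tilde s_t+\varepsilon.\tag{3}$$
Since $\omega_t$ maximizes $\hat f_t-Y_k\hat z_t$, it follows that
$$\max L_t-L_t(\omega_t)\le U_t:=2(1+Y_{\max})\big(\beta s_t(\omega_t)+\beta\tilde s_t(\omega_t)+\varepsilon\big).$$

Each sample multiplies $\det A$ by $1+s_t(\omega_t)^2/\sigma^2$. Also, $s^2\le(1+\sigma^2)\ln(1+s^2/\sigma^2)$ for $0\le s\le1$. Hence $\sum s_t(\omega_t)^2\le2(1+\sigma^2)\gamma$ over the block, and likewise for $\tilde s_t$. By Cauchy–Schwarz, the block contributes
$$\sum U_t=O\big(\beta\sqrt{\gamma W}+W\varepsilon\big)=O\big(\Gamma\sqrt W+bW^{3/2}\big).$$
Summing over blocks, with $\sum b\le2B$, proves the lemma. ∎

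### 6.3 Unknown Variation Budget

**Lemma 3.** *Fix $j$ and a noise realization in $\mathcal N$. Then $D_j=\sum_k(\Delta_k-\Delta_k(j))$ is at most $O(\ell\,T^{3/4})$. This holds in expectation for Algorithm 1, and with probability at least $1-e^{-\ell}$ for Exp3.P.*

*Proof.* With the noise fixed, the vector $x_k=(X_k(i))_{i\le J}$ is determined by the earlier draws and lies in $[-2,2]^J$. Both the noise and $\max L_t$ cancel in differences, so
$$D_j=(1+Y_{\max})GI\sum_k\big(x_k(j)-x_k(j_k)\big).$$
Since $I\sqrt K=T^{3/4}$ and $J=O(\ell)$, it suffices to bound the last sum by $O(\sqrt{KJ\ell})$. For Exp3.P this is Fact 2.

For EXP3 we repeat the argument of [9], because the scores are signed. Put $\eta=\zeta/J$, so that $\eta\hat X_k(i)\le2$. Using $e^u\le1+u+2u^2$ for $u\le2$,
$$\eta\sum_k\hat X_k(j)-\ln J\le\ln\frac{\sum_iw_{K+1}(i)}{J}\le\sum_k\Big(\eta\langle q_k,\hat X_k\rangle+2\eta^2\langle q_k,\hat X_k^2\rangle\Big).$$
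Given the earlier draws, $\hat X_k$ has mean $x_k$. The term $\langle q_k,\hat X_k^2\rangle$ has mean at most $8J$, because $q_k\le2p_k$. Finally, $\langle q_k-p_k,x_k\rangle\le4\zeta$. Therefore
$$\mathbb E\sum_k\big(x_k(j)-x_k(j_k)\big)\le\frac{J\ln J}{\zeta}+20\zeta K=O(\sqrt{KJ\ln J}).\qquad∎$$

### 6.4 Completing the Proof

If $B>\Gamma T$, then $\Psi\ge T$ and the theorem is trivial. Otherwise $W_0=\min\{\sqrt T,\sqrt{\Gamma T/B}\}$ lies in $[1,I]$, so some $W=2^j$ with $1\le j\le J$ is within a factor 2 of it. For this $j$, Lemma 2 gives
$$\sum_k\Delta_k=D_j+\sum_k\Delta_k(j)\le D_j+O(\Psi)\qquad\text{on }\mathcal G.$$
Part (b) follows from Lemmas 1 and 3. The failure probability is at most $(4K+2T+1)e^{-\ell}\le\delta$.

For part (a), let $\vartheta=\mathbb P(\mathcal N^c\cup\mathcal G^c\mid\text{noise})$. We always have $\sum_k\Delta_k(j)=O(T)$. So for noise in $\mathcal N$, Lemmas 1 and 3 bound both conditional expectations by $O(\Psi+\vartheta T)$. For other noise, $\vartheta=1$ and this bound is trivial. Since $\mathbb E\vartheta\le\delta/T$, the unconditional bounds follow. By Markov's inequality, $\vartheta\le1/T$ with probability at least $1-\delta$, which gives the conditional bounds. ∎

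## 7 Comparison with the Two-Multiplier Algorithm

Theorem 1 does not depend on this section.

The *two-multiplier algorithm* is Algorithm 1 with Step 2 replaced by a new run of the base algorithm of [1, 2]. The run starts $\phi$ at a fixed value and restarts the posteriors every $2^{j_k}$ slots. It plays a maximizer of $\hat f_t-\phi_t\hat z_t$, and obtains $\phi_{t+1}$ by projecting $\phi_t+\eta_\phi(\hat z_t(\omega_t)-\rho)$ onto $[0,\phi_{\max}]$.

This is how we read the call to the base algorithm in [1]. Starting a new instance in each epoch is explicit in [3].

### 7.1 Constraint Violation

**Proposition 1.** *Fix $Y_{\max}>0$ and $\sigma>0$. Take two beams and a kernel $\kappa=\tilde\kappa$ with unit diagonal and nonsingular Gram matrix, such as a Matérn kernel. There are constants $G,c_0>0$, with $G$ depending only on the kernel, such that the following holds for any inner step sizes, inner caps and confidence widths.*

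*Along a sequence $T\to\infty$, there are instances satisfying (A1)–(A3) with $\tau=1/8$ and $B=O(\sqrt T)$ on which the two-multiplier algorithm has $\mathbb EV\ge c_0T$. Moreover, both $V$ and $\mathbb E[V\mid\text{noise}]$ are at least $c_0T$ with probability tending to 1.*

On these instances, the bound asserted in [1] would be $\tilde O(T^{7/8})$.

*Proof.* Choose $G\ge1$ to bound the RKHS norm of every function with values in $[-1,1]$. The two beams are tied immediately after a restart. Call $a$ a beam that the tie rule picks with probability at least $1/2$; this also covers random tie-breaking.

*The instance.* Set $\rho=1/8$, $c=\lceil2(1+Y_{\max})\rceil$ and $\epsilon=1/(16c)$. In a busy epoch, $f_t=z_t=\mathbf 1_{\{a\}}$. Let $m_j$ be the expected fraction of a busy epoch in which a run with interval $2^j$ plays $a$. Each run is new, so $m_j$ depends neither on the past nor on $Y_k$.

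Let $m=\max_jm_j$. With interval 2, at least half the slots immediately follow a restart, so $m\ge1/4$. In a quiet epoch, set $f_t\equiv0$ and $z_t\equiv2\rho-m-\epsilon$.

Take $K=(2c+1)N$ with $N\to\infty$. The first $2cN$ epochs alternate between busy and quiet, starting with busy. The last $N$ epochs are busy. Then (A1)–(A3) hold with $\tau=1/8$ and $B=2GK$.

*Step 1: $Y$ is small during the alternation.* Put $h_k=Z_k/I-\rho$. Then $\mathbb Eh_k^2=O(1)$, and the dual step before projection is $Y_{\max}h_k/\sqrt K$. Telescoping $Y_k^2$ as in (1) gives
$$-\sum_{k\le2cN}\mathbb E[Y_kh_k]\le O(\sqrt K).$$
Given the past, $h_k$ has mean at most $m-\rho$ in a busy epoch, and mean $-(m-\rho+\epsilon)$ in a quiet one. Also $\mathbb E|Y_{k+1}-Y_k|=O(K^{-1/2})$. So for each busy $k<2cN$,
$$-\mathbb E[Y_kh_k+Y_{k+1}h_{k+1}]\ge\epsilon\,\mathbb EY_k-O(K^{-1/2}).$$
The sum of $Y_k$ over these busy epochs therefore has mean $O(\sqrt K)$. It is at most $K^{3/4}$ with probability $1-o(1)$.

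Let $S_k=\sum_{l<k,\ l\text{ busy}}(1-Y_l)$. On the event just described, $S_k\ge(k-1)/2-K^{3/4}$ for $k\le2cN$. For later $k$,
$$S_k\ge cN-K^{3/4}-Y_{\max}N\ge cN/2-K^{3/4}.$$
Thus, for large $K$, we have $S_k\ge K^{7/8}/4$ for all $k\ge K^{7/8}$.

*Step 2: EXP3 keeps choosing aggressive intervals.* Given the past, the variable
$$\frac{\mathbf 1\{j_l=j\}}{p_l(j)}\cdot\frac{R_l-Y_lZ_l}{I}$$
has mean $(1-Y_l)m_j$ in a busy epoch. In a quiet epoch its mean does not depend on $j$. Its second moment is $O(J/\zeta)$. Hence
$$\ln w_k(j)=\lambda\big(m_jS_k+Q_k+M_k(j)\big),\qquad\lambda=\frac{\zeta}{(1+Y_{\max})GJ}=\tilde\Theta(K^{-1/2}),$$
where $Q_k$ does not depend on $j$, and $M_k(j)$ is a martingale with $\mathbb EM_k(j)^2=\tilde O(K^{3/2})$.

Fix $k\ge K^{7/8}$. Chebyshev's inequality and a union bound over $j$ give $\max_j|M_k(j)|\le K^{4/5}$ with probability $1-o(1)$, where the $o(1)$ does not depend on $k$. Suppose that this event and the event of Step 1 both hold. For large $K$, every $j$ with $m_j\le m-K^{-1/20}$ then satisfies
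$$\ln q_k(j)\le-\lambda\big(K^{33/40}/4-2K^{4/5}\big)\le-K^{1/4}.$$
Such indices have total probability at most $\zeta+Je^{-K^{1/4}}=o(1)$ under $p_k$. Consequently $\sum_{k\le K}\mathbb E[m-m_{j_k}]=o(K)$.

*Step 3: the violation.* Let $u_k$ be the realized fraction of busy epoch $k$ spent on $a$. Then
$$\frac VI=N(m-\rho)-cN\epsilon-\sum_{k\text{ busy}}(m-m_{j_k})+\sum_{k\text{ busy}}(u_k-m_{j_k}).$$
The first two terms total at least $N/16$. The first sum is nonnegative and has mean $o(K)$. The second is a martingale sum with variance at most $K$. So
$$\frac VT\ge\frac1{16(2c+1)}-\xi,\qquad\text{where }\mathbb E|\xi|\to0 .$$
All three claims follow with $c_0=1/(32(2c+1))$, using Markov's inequality for the last two. ∎

### 7.2 Dynamic Regret

**Proposition 2.** *Assume (A1)–(A3). In the two-multiplier algorithm, truncate the estimates to $[-G,G]$ as in [2]. Take a fixed $\phi_{\max}\ge Y_{\max}$, and use the step $\eta_\phi=\phi_{\max}/(G\sqrt I)$ that [2] prescribes for a run of length $I$. Then the regret bounds of Theorem 1(a) hold, with constants that also depend on $\phi_{\max}$.*

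*Proof.* As in Section 6.4, assume $B\le\Gamma T$ and choose $j$. For the run with interval $2^j$, define
$$\Lambda_k(j)=\sum_{t\in E_k}\Big(f_t(\pi_t^*)-f_t(\omega_t)+Y_k\big(z_t(\omega_t)-\rho\big)\Big).$$
The inequalities (3) and the bound on $\sum U_t$ hold for any predictable beams, and (3) survives truncation. Put $c_t=\hat z_t(\omega_t)-\rho$. Comparing $\omega_t$ with $\pi_t^*$ in the selection rule gives
$$f_t(\pi_t^*)\le\hat f_t(\omega_t)-\phi_tc_t+(1+\phi_t)\varepsilon .$$
By (3), each summand of $\Lambda_k(j)$ is therefore at most $O(U_t)+(Y_k-\phi_t)c_t$.

Telescoping $(\phi_t-Y_k)^2$ over the epoch gives
$$\sum_{t\in E_k}(Y_k-\phi_t)c_t\le\frac{\phi_{\max}^2}{2\eta_\phi}+2\eta_\phi G^2I=O(\sqrt I).$$
Hence $\sum_k\Lambda_k(j)\le O(\Psi)$ on $\mathcal G$. Finally,
$$\mathrm{DynR}=\sum_k\Lambda_k(j)+D_j-\sum_kY_kv_k .$$
Neither Lemma 3 nor (1) uses the rule for selecting beams, so the argument of Section 6.4 completes the proof. ∎

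## 8 Conclusions and Future Work

When both loops share one multiplier, a single nonnegative gap controls regret and violation. Under (A1)–(A3), this yields the $\tilde O(B^{1/4}T^{3/4})$ guarantee for every unknown $B\ge1$. With a separate inner multiplier that starts anew in each epoch, the violation can be linear. We have not settled the variant in which a separate inner multiplier is carried across epochs. It also remains open here whether Theorem 1(b) holds with plain EXP3 weights.
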